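# Truncated non-local exchange in generalized optimized Schwarz methods: a threshold at condition number two

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the non-local exchange of the generalized optimized Schwarz method is computed by $k$ preconditioned conjugate gradient steps without recycling, the error stalls on a plateau [Claeys & Atchekzai, 2024]. We ask whether the iterates then have a limit. For uniformly stable discretizations and impedances, the answer depends on the bound $\beta$ imposed on the preconditioned condition number. If $\beta<2$, a mesh-independent $k$ guarantees convergence. If $\beta>2$, on fine meshes and outside finitely many relaxation parameters, the guarantee requires $k$ to reach the dimension of the skeleton space. With one step fewer, some preconditioners make the iteration fail to converge from almost every initial guess. We also give a Neumann–Neumann example in which the error norm is constant while the iterates rotate forever.

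## Introduction

The generalized optimized Schwarz method [2, 3] solves Helmholtz problems on non-overlapping partitions with cross points. Its subdomains communicate through an exchange operator, and each application of this operator costs a hermitian positive definite (HPD) solve on the skeleton. Claeys and Atchekzai [1] replace this solve, inside a Richardson iteration, by $k$ steps of the preconditioned conjugate gradient (PCG). When each PCG run starts from the previous output, they prove convergence to the exact solution for $k$ large enough. When each run starts from zero, they observe that the error decays and then stalls.

What do the iterates do on this plateau? One would expect them to converge to a slightly wrong solution. This is what happens with any sufficiently accurate linear inner solver, and a stopping test based on increments takes it for granted. But PCG is nonlinear, and we show that no level of accuracy makes the expectation correct in general.

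Let $k_*(\beta)$ be the number of PCG steps beyond which the iterates have a limit for every source, every initial guess and every preconditioner giving a condition number at most $\beta$. Let $N$ be the dimension of the skeleton space, so that $N$ steps are exact. Assume a uniformly stable discretization and an impedance uniformly equivalent to the energy norm of traces. Theorem 7.3 shows that, as the mesh is refined,
$$k_*(\beta)=O(1)\quad\text{if }\beta<2,\qquad\qquad k_*(\beta)=N\quad\text{if }\beta>2 .$$
The second statement assumes that the exact Richardson matrix is invertible. This holds for every relaxation parameter below $1/2$ and for all but finitely many others. The failure occurs in every geometry, for every source whose exact exchange problem has a non-zero solution, and for an open set of preconditioners. With recycling, by contrast, the criterion of [1] is met by a mesh-independent $k$ for every fixed $\beta$.

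Standard results on inexact fixed point and splitting iterations rely on summable errors or on relative error control [5, 6]. Neither is available on a plateau. The nonlinearity of conjugate gradients is a recognized obstacle to their use as an inner solver [7]. Their Jacobian was computed in [8], and their residual polynomials were written out and bounded in [9]. Lemma 3.1 below is close to these two works and we use it only as a tool. We also borrow the compactness of $S-i\,\mathrm{Id}$ from [4], and the stable set argument familiar from the avoidance of saddle points [11]. We know of no earlier study of the dynamics on the plateau.

After describing the method, we give sufficient conditions for convergence and isolate the mechanism that destroys it. We then exhibit this mechanism with the Neumann–Neumann preconditioner, and finally treat arbitrary geometries. Exact arithmetic is assumed throughout.

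## 1 Wave problem and its decomposition

Let $\Omega$ be a bounded Lipschitz polygon or polyhedron and let $\kappa>0$. We consider
$$\Delta u+\kappa^2u=0\ \text{ in }\Omega,\qquad \partial_nu-i\kappa u=f\ \text{ on }\partial\Omega,$$
with volume sources also allowed. The problem is discretized by Lagrange finite elements, and we assume that the discrete problem has a unique solution.

Fix a partition into Lipschitz subdomains $\Omega_1,\dots,\Omega_J$ resolved by the mesh. Put $\Gamma_j=\partial\Omega_j$ and $\Sigma=\bigcup_j\Gamma_j$. As in [1], set
$$\mathbb V_h(\Omega)=\prod_jV_h(\Omega_j),\qquad \mathbb V_h(\Sigma)=\prod_jV_h(\Gamma_j).$$
Let $V_h(\Sigma)$ be the space of single-valued traces and let $N=\dim V_h(\Sigma)$.

The trace map $B:\mathbb V_h(\Omega)\to\mathbb V_h(\Sigma)$ is onto, and the restriction $R:V_h(\Sigma)\to\mathbb V_h(\Sigma)$ is one-to-one. We call $u$ *conforming* if $Bu\in\operatorname{Range}R$, in which case $u\in H^1(\Omega)$. The Helmholtz operator is defined by
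$$\langle Au,\overline{u'}\rangle=\sum_j\Big(\int_{\Omega_j}\big(\nabla u_j\cdot\nabla\overline{u'_j}-\kappa^2u_j\overline{u'_j}\big)-i\kappa\int_{\partial\Omega\cap\Gamma_j}u_j\overline{u'_j}\Big).$$
The impedance is an HPD operator $T:\mathbb V_h(\Sigma)\to\mathbb V_h(\Sigma)^*$, and we write $L=R^*TR$.

## 2 Skeleton formulation

Equip $\mathcal H=\mathbb V_h(\Sigma)^*$ with the scalar product $(q,q')=\langle T^{-1}q,\overline{q'}\rangle$ and its norm $\|\cdot\|$. Then $Q=TRL^{-1}R^*$ is the orthogonal projector onto the $N$-dimensional space $\mathcal V=\operatorname{Range}(TR)$. The exchange and scattering operators are
$$\Pi=2Q-\mathrm{Id},\qquad S=\mathrm{Id}+2iTB(A-iB^*TB)^{-1}B^*,$$
and we write $U=\Pi S$.

We recall the following facts from [2, 3]. The operator $A-iB^*TB$ is invertible, $\|S\|\le1$, and
$$\gamma:=\min_{\|q\|=1}\|(\mathrm{Id}+U)q\|\in(0,2].$$
The discrete problem is equivalent to an equation $(\mathrm{Id}+U)q=g$. As the volume source varies, $g$ ranges over $\mathcal H$, and we call $g$ the source. We denote the solution by $q_\infty$ and put $y_\infty=QSq_\infty$.

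For a relaxation parameter $\alpha\in(0,1)$, the exact Richardson matrix is $G=(1-\alpha)\mathrm{Id}-\alpha U$. The identity
$$\|Gx\|^2=(1-\alpha)\|x\|^2+\alpha\|Ux\|^2-\alpha(1-\alpha)\|(\mathrm{Id}+U)x\|^2$$
gives
$$\|G\|\le1-4\alpha\tau,\qquad\text{where }\ \tau:=(1-\alpha)\gamma^2/8. \tag{1}$$

We shall need the response of the system to an exchange error. It is described by the operator
$$K:\mathcal V\to\mathcal V,\qquad Ke=2QS(\mathrm{Id}+U)^{-1}e.$$
For $x\in\mathcal H$, put $u(x)=(A-iB^*TB)^{-1}B^*x$. This map is one-to-one because $B$ is onto.

**Lemma 2.1.** *Let $x\in\mathcal H$ and $u=u(x)$. Then*
$$\|x\|^2-\|Sx\|^2=4\kappa\|u\|_{L^2(\partial\Omega)}^2,\qquad \operatorname{Im}(Sx,x)=2\operatorname{Re}\langle Au,\bar u\rangle .$$
*If $(\mathrm{Id}+U)x=2e$ with $e\in\mathcal V$, then $u$ is conforming and $\operatorname{Im}(Ke,e)=\operatorname{Re}\langle Au,\bar u\rangle$.*

**Proof.** Set $\phi=TBu$ and $\sigma=x+i\phi$. Then
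$$Au=B^*\sigma,\qquad x=\sigma-i\phi,\qquad Sx=\sigma+i\phi,\qquad(\sigma,\phi)=\langle Au,\bar u\rangle. \tag{2}$$
The first two identities follow by expanding. Next, $(\mathrm{Id}+U)x=2Q\sigma-2i(\mathrm{Id}-Q)\phi$. If this equals $2e\in\mathcal V$, then $Q\sigma=e$ and $\phi\in\mathcal V$, so $u$ is conforming. Moreover $Ke=QSx=e+i\phi$, which gives $(Ke,e)=\|e\|^2+i(\phi,\sigma)$. ∎

## 3 Truncation of the exchange operator

Let $P$ be an HPD preconditioner for $L$. Without recycling, the iteration of [1] reads
$$q^{(n+1)}=\big((1-\alpha)\mathrm{Id}+\alpha S\big)q^{(n)}-2\alpha\,TR\,\mathrm{PCG}_k\big(0,R^*Sq^{(n)}\big)+\alpha g. \tag{3}$$

The map $TR$ is an isometry from $V_h(\Sigma)$, with the norm induced by $L$, onto $\mathcal V$. It transports $PL$ to the HPD operator $M=TRPR^*|_{\mathcal V}$. Every HPD operator on $\mathcal V$ arises from exactly one $P$.

For $y\in\mathcal V$, let $F(y)$ be the vector of least norm among all $r(M)y$ with $\deg r\le k$ and $r(0)=1$. The minimization property of PCG [10] says that $TR\,\mathrm{PCG}_k(0,R^*x)=Qx-F(Qx)$. Hence (3) is the iteration of the map
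$$\Psi(q)=Gq+2\alpha F(QSq)+\alpha g=q-\alpha\big(\mathcal N(q)-g\big),$$
where
$$\mathcal N(q):=(\mathrm{Id}+U)q-2F(QSq).$$
We call the sequences (3) *orbits*, and the fixed points of $\Psi$ *stationary states*.

Let $\epsilon$ denote any constant such that $\|F(y)\|\le\epsilon\|y\|$ for all $y$. If $\operatorname{cond}(M)\le\beta$, the classical choice is
$$\epsilon=2\Big(\frac{\sqrt\beta-1}{\sqrt\beta+1}\Big)^k\le(\beta-1)^k. \tag{4}$$

The *components* of $y$ are its projections $y_j$ on the eigenspaces of $M$, with distinct eigenvalues $\lambda_j$. We call $y$ *regular* if at least $k$ components are non-zero.

**Lemma 3.1.** *Let $\operatorname{cond}(M)\le\beta$.*

1. *$F$ is homogeneous in $y$ and continuous in $(M,y)$, and $F(y)=r(M)y$ for some real polynomial $r$. Regularity is an open condition. Where it holds, the minimizing polynomial $r_y$ is unique and is rational in the real coordinates of $(M,y)$.*
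2. *At a regular point, $\|dF(y)\xi\|=\|r_y(M)\xi\|$ for all $\xi$. If $y$ has exactly $k$ non-zero components, then $F(y)=0$ and $dF(y)=r_y(M)$.*
3. *$F$ is Lipschitz continuous with constant $(\beta-1)^k$.*
4. *Suppose $y$ has exactly $k+1$ non-zero components. Let $\ell_j$ be the values at $0$ of the Lagrange polynomials of the corresponding eigenvalues. Then*
$$r_y(\lambda_j)=\frac{\ell_j\|y_j\|^{-2}}{\sum_i\ell_i^2\|y_i\|^{-2}},\qquad F(y)=\frac{Z}{\|Z\|^2}\quad\text{with }Z=\sum_j\frac{\ell_jy_j}{\|y_j\|^2}. \tag{5}$$

**Proof.** The normal equations state that
$$\sum_jr(\lambda_j)\pi(\lambda_j)\|y_j\|^2=0\qquad\text{whenever }\deg\pi\le k,\ \pi(0)=0. \tag{6}$$
Their matrix is the real Gram matrix of $My,\dots,M^ky$. It is invertible exactly when $y$ is regular. If $y$ is not regular, some admissible real $r$ satisfies $r(M)y=0$. Then $F(y)=0$, and the bound $\|r(M')y'\|$ at nearby points $(M',y')$ gives continuity. This proves 1.

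Let $\dot r$ be the derivative of $r_y$ in the direction $\xi$. It is a real polynomial vanishing at $0$. Differentiate (6) and then take $\pi=\dot r$ to obtain
$$\|\dot r(M)y\|^2+2\operatorname{Re}\big(r_y(M)\xi,\dot r(M)y\big)=0.$$
Since $dF(y)\xi=r_y(M)\xi+\dot r(M)y$, the norm identity follows. If $y$ has exactly $k$ non-zero components, then $r_y(M)y=0$. The second term above then vanishes, so $\dot r(M)y=0$. This proves 2.

By (6), $r_y$ is an orthogonal polynomial, and its $k$ roots lie between the extreme eigenvalues of $M$ [10]. Thus $\|r_y(M)\|\le(\beta-1)^k$. If $M$ has at most $k$ eigenvalues, then $F=0$. Otherwise, consider a segment with one endpoint whose components are all non-zero. It contains finitely many non-regular points, so integration along it gives the Lipschitz bound. Density and continuity complete the proof of 3.

In case 4, the values $r(\lambda_j)$ are subject only to $\sum_j\ell_jr(\lambda_j)=1$. The Cauchy–Schwarz inequality gives (5). ∎

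## 4 Convergence analysis

The size of $F$ controls the height of the plateau, while its derivative controls the existence of a limit. When $y_\infty\neq0$, define
$$\omega=\min_j\|y_{\infty,j}\|/\|y_\infty\|,$$
where the minimum runs over all eigenspaces of $M$.

**Proposition 4.1.** *Assume $\operatorname{cond}(M)\le\beta$ and $\epsilon\le\tau$.*

1. *Every orbit satisfies $\limsup_n\|q^{(n)}-q_\infty\|\le\epsilon\|y_\infty\|/\tau$. Stationary states exist, and all lie within $4\epsilon\|y_\infty\|/\gamma$ of $q_\infty$.*
2. *If $(\beta-1)^k\le\tau$, or if $y_\infty\ne0$ and $\epsilon\le\omega\tau/4$, then the stationary state is unique and every orbit converges to it geometrically.*

**Proof.** Write $q=q_\infty+x$. By (1),
$$\|\Psi(q)-q_\infty\|\le(1-2\alpha\tau)\|x\|+2\alpha\epsilon\|y_\infty\|.$$
This gives the bound on the upper limit. It also shows that every ball centred at $q_\infty$ with radius at least $\epsilon\|y_\infty\|/\tau$ is invariant. Brouwer's theorem provides a stationary state. Any such state satisfies $\gamma\|x\|\le2\epsilon(\|y_\infty\|+\|x\|)$, and $2\epsilon\le\gamma/2$. This proves 1.

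If $(\beta-1)^k\le\tau$, then (1) and Lemma 3.1 make $\Psi$ a contraction with factor $1-2\alpha\tau$.

If instead $\epsilon\le\omega\tau/4$, every orbit enters the invariant ball $\|x\|\le\omega\|y_\infty\|/2$. On this ball $y=QSq$ satisfies $\|y_j\|\ge\omega\|y_\infty\|/2$ and $\|y\|\le\frac32\|y_\infty\|$. Unless $F=0$ identically, these points are regular. The inequality $|r_y(\lambda_j)|\,\|y_j\|\le\epsilon\|y\|$ then gives $\|r_y(M)\|\le3\epsilon/\omega\le\tau$. So $\Psi$ is a contraction on the ball. ∎

The second criterion covers random data. If the direction of $y_\infty$ is uniformly distributed in $\mathcal V$, a union bound over an eigenbasis gives $\omega\ge\sqrt\delta/N$ with probability at least $1-\delta$. By (4), a number of steps of order $\sqrt\beta\,\log\big(N/(\tau\delta)\big)$ then suffices. Trouble can only arise when the solution nearly misses an eigenspace of $M$.

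## 5 Instability mechanism

PCG does not adapt its polynomial to an eigenspace that is absent from the right-hand side. An error in that eigenspace can be multiplied by a factor $m$ close to $(1-\beta)^k$. The next lemma examines the effect of this factor on the outer iteration.

**Lemma 5.1.** *Let $v\in\mathcal V$ be a unit vector and let $m\in\mathbb R$. Put*
$$\mu=(Sv,v),\qquad d=\|Uv-\mu v\|,\qquad z_1=1-\alpha-\alpha\mu(1-2m).$$
*If $|z_1|>1+\alpha\sqrt{8|m|d}$, then $G+2\alpha m(S\,\cdot\,,v)v$ has an eigenvalue $z$ with $|z|>1$ and eigenvector $(z-G)^{-1}v$. The hypothesis holds whenever $\alpha|m||\mu|^2\ge4$.*

**Proof.** For $|z|>1$, the vector $x_z=(z-G)^{-1}v$ is an eigenvector for $z$ if $2\alpha m(Sx_z,v)=1$. Set $z_0=1-\alpha-\alpha\mu$, so that $|z_0|\le1$. We have
$$(z-z_0)x_z=v-\alpha(z-G)^{-1}(Uv-\mu v).$$
Hence the analytic function $\varphi(z)=(z-z_0)\big(1-2\alpha m(Sx_z,v)\big)$ satisfies
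$$|\varphi(z)-(z-z_1)|\le\frac{2\alpha^2|m|d}{|z|-1}.$$
On the circle of centre $z_1$ and radius $(|z_1|-1)/2$, the right-hand side is smaller than $|z-z_1|$. Rouché's theorem gives a zero of $\varphi$ inside this circle.

For the last assertion, note that $\mu=(Uv,v)$, so $d\le1$. Put $X=\alpha|m||\mu|\ge4$. Then $|z_1|\ge2X-1>1+\sqrt2X$ and $\alpha\sqrt{8|m|}\le\sqrt2X$. ∎

An unstable stationary state prevents convergence when there is no other stationary state to converge to.

**Lemma 5.2.** *Assume the following.*

- *(a) $y_\infty$ has exactly $k$ non-zero components.*
- *(b) $\mathcal N(q)=g$ only for $q=q_\infty$, and $\mathcal N(q)=0$ only for $q=0$.*
- *(c) $D=G+2\alpha\,r_{y_\infty}(M)QS$ has spectral radius larger than $1$, and neither $0$ nor $1$ is an eigenvalue of $D$.*

*Then, for all pairs of preconditioner and source in a neighbourhood of $(P,g)$, the iteration has exactly one stationary state, and for Lebesgue almost every initial guess the orbit has no limit.*

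**Proof.** By Lemma 3.1, $d\Psi(q_\infty)=D$, so $d\mathcal N(q_\infty)=(\mathrm{Id}-D)/\alpha$ is invertible. By (b), homogeneity and continuity, there is $c>0$ such that $\|\mathcal N(q)\|\ge c\|q\|$ for all nearby preconditioners.

The stationary states of nearby problems are therefore bounded. By (b), they tend to $q_\infty$ as the perturbation tends to zero. The implicit function theorem shows that each nearby problem has exactly one, denoted $\hat q$. The point $QS\hat q$ is regular, and the real Jacobian $\hat D=d\Psi(\hat q)$ is invertible with spectral radius larger than $1$.

Split $\mathcal H=E_u\oplus E_c$ into real $\hat D$-invariant subspaces, where $E_u\ne\{0\}$ corresponds to the eigenvalues of modulus larger than $1$. Choose norms in which $\hat D$ expands $E_u$ by at least $a_u$ and $E_c$ by at most $a_c$, with $a_u>a_c>1$. Equip $\mathcal H$ with their maximum. On a small closed ball around $\hat q$, the map $\Psi-\hat D$ has a Lipschitz constant $\delta<(a_u-a_c)/2$.

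Let $W$ be the closed set of points whose orbit stays in this ball. Suppose two distinct points of $W$ differ by $(\xi,\zeta)\in E_u\oplus E_c$ with $|\zeta|\le|\xi|$. Their images differ by $(\xi',\zeta')$ with
$$|\xi'|\ge(a_u-\delta)|\xi|\ge(a_c+\delta)|\xi|\ge|\zeta'|.$$
By induction the difference grows geometrically, which is impossible. Thus $W$ meets each translate of $E_u$ at most once. By Fubini's theorem it is a null set.

The Gram determinant of $QSq$ and the Jacobian determinant of $\Psi$ are both non-zero at $\hat q$. By rationality, $\Psi$ is a local diffeomorphism outside a proper real algebraic subset. Preimages of null sets under $\Psi$ are therefore null. A convergent orbit must tend to $\hat q$, so it starts in the null set $\bigcup_n\Psi^{-n}(W)$. ∎

## 6 An example with the Neumann–Neumann preconditioner

Let $\Omega$ be a regular polygon with $2p$ vertices inscribed in the unit circle. Put $\Omega_1=\frac12\Omega$ and $\Omega_2=\Omega\setminus\overline{\Omega_1}$. We use $\mathbb P_1$ elements on a mesh invariant under the rotation of angle $\pi/p$. Its only nodes on $\Gamma_1$ and $\partial\Omega$ are the vertices of these polygons.

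Let $T_0$ and $T_{\rm ext}$ be real symmetric positive definite circulant matrices, acting on $\Gamma_1$ and $\partial\Omega$ respectively. Let $\Delta_p$ be the circulant second difference with symbol $\sin^2(\pi j/2p)$. Given $\beta>2$, choose $c>0$ such that $(2+c)^2=4\beta(1+c)$, and take the subdomain impedances
$$T_1=T_0(\mathrm{Id}+c\Delta_p),\qquad T_2=\operatorname{diag}(T_0,T_{\rm ext}).$$
The one-level Neumann–Neumann preconditioner [12], with weights $1/2$ on the interface, is
$$P=\operatorname{diag}\Big(\tfrac14\big(T_1^{-1}+T_0^{-1}\big),\,T_{\rm ext}^{-1}\Big).$$

The rotation commutes with $S$, $Q$ and $M$. It splits $\mathcal H$ into orthogonal Fourier sectors $\mathcal H_j$, for $-p<j\le p$. Each $\mathcal V\cap\mathcal H_j$ is spanned by two eigenvectors of $M$. One is carried by $\partial\Omega$ and has eigenvalue $1$. The other, a unit vector $v_j$, is carried by $\Gamma_1$ and has eigenvalue
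$$\lambda_j=\frac{(2+c_j)^2}{4(1+c_j)},\qquad c_j=c\sin^2(\pi j/2p).$$
Thus $\lambda_{-j}=\lambda_j$ and $1=\lambda_0<\dots<\lambda_p=\beta$. For $k\le p$, put
$$\mathcal H_{\rm low}=\bigoplus_{|j|<k}\mathcal H_j,\qquad m=\prod_{j=0}^{k-1}(1-\beta/\lambda_j).$$

**Proposition 6.1.** *Assume $2\le k\le p$, $k>\kappa$ and $\alpha(1-1/\beta)|m|\ge4$.*

1. *For every $g\in\mathcal H_{\rm low}$, the only stationary state is the exact solution $q_\infty$.*
2. *For all but finitely many such $\alpha$, there is a non-empty open set of sources in $\mathcal H$ for which almost every orbit has no limit.*
3. *For every such $\alpha$, some source $g\in\mathcal H_{\rm low}$ admits an orbit $q^{(n)}=\bar q+z^nx$ with $x\ne0$, $|z|=1$ and $z\neq1$. Along this orbit, $\|q^{(n)}-q_\infty\|$ is constant.*

Since $m\to(1-\beta)^k$ as $p\to\infty$, the hypotheses hold for every large $k$ once $p$ is large enough. For instance, one may take $\alpha=1/2$, $\beta=3$, $k=5$ and $\kappa<5$.

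**Proof.** We first prove that, for every real polynomial $r$,
$$x\in\mathcal H_j,\quad|j|\ge k,\quad(\mathrm{Id}+U)x=2r(M)QSx\quad\Longrightarrow\quad x=0. \tag{7}$$
Put $e=r(M)QSx$. Then $(Ke,e)=(QSx,r(M)QSx)$ is real. By Lemma 2.1, $u=u(x)$ is conforming and $\|\nabla u\|_{L^2}=\kappa\|u\|_{L^2}$.

Parametrize $\partial\Omega$ at constant speed by $\chi(\theta)$, $0\le\theta\le2\pi$, so that $|\chi'|\le1$. The coordinates $\rho\chi(\theta)$ have Jacobian proportional to $\rho$. In these coordinates, all angular frequencies of $u$ have modulus at least $|j|$. Hence
$$|j|\,\|u\|_{L^2}\le\|\partial_\theta u\|_{L^2}\le\|\nabla u\|_{L^2}.$$
Since $|j|>\kappa$, we get $u=0$, which proves (7).

*Assertion 1.* Let $\mathcal N(q)=g\in\mathcal H_{\rm low}$. We have $F(QSq)=r(M)QSq$ for a real $r$, so (7) gives $q\in\mathcal H_{\rm low}$. On $\mathcal V\cap\mathcal H_{\rm low}$ the operator $M$ has only $k$ eigenvalues. Thus $F(QSq)=0$ and $q=q_\infty$.

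*Assertion 2.* The subdomain $\Omega_1$ does not touch $\partial\Omega$. By Lemma 2.1, its block of $S$ is an isometry, so it multiplies each Fourier mode by a number of modulus $1$. In particular, the form $(S\,\cdot\,,v_j)$ is non-zero on $\mathcal H_j$. We can therefore choose $g\in\mathcal H_{\rm low}$ so that $y_\infty$ has non-zero components exactly for $\lambda_0,\dots,\lambda_{k-1}$. This is condition (a) of Lemma 5.2. Condition (b) follows from assertion 1, applied to $g$ and to $0$.

The two subdomain parts of $v_p$ have squared norms $(1+c)/(2+c)$ and $1/(2+c)$. Therefore
$$|(Sv_p,v_p)|^2\ge\frac{c^2}{(2+c)^2}=1-\frac1\beta.$$
On $\mathcal H_p$ we have $D=G+2\alpha m(S\,\cdot\,,v_p)v_p$. Lemma 5.1 shows that this restriction has spectral radius larger than $1$.

On $\mathcal H_{\rm low}$ we have $D=G$. Together with (7), this shows that $1$ is not an eigenvalue of $D$. Finally, $\det D$ is a polynomial in $\alpha$ that equals $1$ at $\alpha=0$, so it has finitely many zeros. Lemma 5.2 applies.

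*Assertion 3.* Use the indices $j\in\{0,\dots,k-1,p\}$ and the associated Lagrange values $\ell_j$, noting that $\ell_p=1/m$. Let $\theta_j>0$ have sum $1$. By (5), any $y$ with only these components, and with
$$\|y_j\|^2=\ell_j^2/\theta_j, \tag{8}$$
has the polynomial $r$ given by $r(\lambda_j)=\theta_j/\ell_j$.

The restriction of $D_r=G+2\alpha r(M)QS$ to $\mathcal H_p$ depends only on $(\theta_0,\theta_p)$, and it does so affinely. Its spectral radius is below $1$ at $(0,0)$ and above $1$ at $(0,\bar\theta)$ for some $\bar\theta<1$. For each small $\theta_0>0$, there is consequently $\theta_p\in(0,\bar\theta)$ for which it has an eigenvalue $z$ of modulus $1$. By (7), $z\ne1$. Take the remaining $\theta_j$ equal to one another. They stay bounded away from $0$ as $\theta_0\to0$.

A unit eigenvector $\hat x$ satisfies
$$1-\|G\|\le2\alpha\Big(\theta_0/|\ell_0|+\theta_p|m|\,|(S\hat x,v_p)|\Big).$$
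So $\theta_p$ and $|(S\hat x,v_p)|$ also stay bounded away from $0$. We can thus choose a bounded multiple $x$ of $\hat x$, and bounded vectors $q_j\in\mathcal H_j$ for $1\le j<k$, that realize (8) for all $j\ne0$.

Their contributions to the eigenvalue $1$ are bounded and lie in distinct sectors, whereas $\ell_0^2/\theta_0\to\infty$. For small $\theta_0$, a suitable $q_0\in\mathcal H_0$ therefore realizes (8) for $j=0$ as well.

Put $\bar q=\sum_{j=0}^{k-1}q_j$ and $g=(\bar q-D_r\bar q)/\alpha\in\mathcal H_{\rm low}$. For every $n$, the vector $QS(\bar q+z^nx)$ satisfies (8). Hence $\Psi(\bar q+z^nx)=\bar q+z^{n+1}x$. The error norm is constant because $x\perp\bar q-q_\infty$. ∎

A perfectly flat error curve is thus compatible with the absence of a limit.

## 7 Analysis in arbitrary geometries

We return to the general setting, with a fixed partition and a mesh that may be refined. Let $\mathbb H=\prod_jH^1(\Omega_j)$, with
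$$\|u\|_+^2=\sum_j\big(\|\nabla u_j\|_{L^2}^2+\kappa^2\|u_j\|_{L^2}^2\big).$$
Let $C_a$ be the continuity modulus on $\mathbb H$ of the form defining $A$. Let $A_+$ be the operator on $\mathbb V_h(\Omega)$ associated with $\|\cdot\|_+^2$.

The reference impedance is $T_+=(BA_+^{-1}B^*)^{-1}$. It satisfies $\|v\|_{T_+}=\min\{\|u\|_+:Bu=v\}$. We assume that
$$t_-\|v\|_{T_+}\le\|v\|_T\le t_+\|v\|_{T_+}\qquad\text{for all }v\in\mathbb V_h(\Sigma), \tag{9}$$
with $t_\pm>0$ independent of the mesh. Under (9), $\gamma$ is bounded below uniformly in $h$ whenever the discretization is uniformly inf-sup stable [2, 3]. Set $\mu_0=(C_a/t_-+t_+)^{-2}$.

The form of $A_+-A$ is $2\kappa^2\int_\Omega u\overline{u'}+i\kappa\int_{\partial\Omega}u\overline{u'}$, which is compact on $\mathbb H$. For each $\delta\in(0,1/2]$ there is therefore a subspace $\mathbb H_\delta$, of finite codimension $N_\delta$, such that this form is bounded by $\delta\|u\|_+\|u'\|_+$ for $u\in\mathbb H_\delta$ and $u'\in\mathbb H$. These subspaces do not depend on the mesh. The last part of the next lemma is a discrete version of [4, Lemma 5.2].

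**Lemma 7.1.** *Assume (9), and let $u=u(x)\in\mathbb H_\delta$. Then*
$$\operatorname{Im}(Sx,x)=2\operatorname{Re}\langle Au,\bar u\rangle\ge\|u\|_+^2\ge\mu_0\|x\|^2.$$
*If $T=T_+$, then also $\|Sx-ix\|\le\sqrt2\,\delta\|x\|$.*

**Proof.** The equality is in Lemma 2.1, and the first inequality follows from $\delta\le1/2$. For the second, let $u'$ be the extension of least norm of a trace $v$. Then $\langle x,v\rangle=\langle Au,u'\rangle-i\langle TBu,v\rangle$, and (9) bounds its modulus by $(C_a/t_-+t_+)\|u\|_+\|v\|_T$.

If $T=T_+$, then (2) gives
$$Sx-ix=(1-i)(\sigma-\phi)=(1-i)TBA_+^{-1}(A-A_+)u.$$
The norm of this vector is at most $\sqrt2\,\delta\|u\|_+$. Moreover $\|u\|_+^2\le\operatorname{Im}(Sx,x)\le\|x\|^2$. ∎

Without symmetry, we shall exclude other stationary states by placing the eigenvectors of $M$ suitably.

**Theorem 7.2.** *Assume (9), that $G$ is invertible, and that $y_\infty\ne0$. Let $\beta>1$ and $k\ge2$ satisfy one of the following conditions:*

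- *(A) $\alpha\mu_0^2(\beta-1)^k>4$;*
- *(B) $T=T_+$ and $(1-\alpha)^2+\alpha^2\big(1-2(1-\beta)^k\big)^2>1$.*

*There is $N_0$, independent of the mesh and the source, with the following property. If $N\ge N_0$ and $N>k$, there is a non-empty open set of HPD preconditioners with $\operatorname{cond}(PL)<\beta$ for which (3) has exactly one stationary state and almost every orbit has no limit.*

*In case (A), $N_0$ is independent of $k$. In case (B), it depends on $k$ only through $(1-\beta)^k$.*

**Proof.** By homogeneity we may assume $\|y_\infty\|=1$. Put $m_0=(1-\beta)^k$. In case (A), take $\delta=1/2$. In case (B), take $\delta\le1/2$ so small that
$$|1-\alpha-\alpha\mu(1-2m_0)|>1+\alpha\sqrt{8|m_0|d}$$
whenever $|\mu-i|\le\sqrt2\delta$ and $d\le\sqrt2\delta$. Set $N_0=2N_\delta+4$.

*Choice of two directions.* Choose a unit vector $v\in\mathcal V$, orthogonal to $y_\infty$, such that
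$$u(v)\in\mathbb H_\delta\qquad\text{and}\qquad u\big((\mathrm{Id}+U)^{-1}v\big)\in\mathbb H_\delta.$$
This imposes at most $2N_\delta+1$ linear conditions. Lemmas 2.1 and 7.1 give
$$\operatorname{Im}(Kv,v)>0,\qquad|(Sv,v)|\ge\mu_0.$$
In case (B) we also have $\|Uv-iv\|\le\sqrt2\delta$, which bounds both $|\mu-i|$ and $d$. In both cases, the hypothesis of Lemma 5.1 holds for all $m$ near $m_0$.

Since $N\ge4$, we can also choose a unit vector $w\in\mathcal V$ orthogonal to $v$ and $y_\infty$, with $(Kw,v)=0$.

*Choice of the preconditioner.* For small $\eta>0$, put
$$\lambda_0=\beta-\eta,\qquad\lambda_j=1+(j-1)\eta\quad(1\le j\le k).$$
Let $\ell_0,\dots,\ell_k$ be the corresponding Lagrange values at $0$. As $\eta\to0$,
$$m:=\frac1{\ell_0}=\prod_{j=1}^k\Big(1-\frac{\lambda_0}{\lambda_j}\Big)\to m_0,$$
and, for $1\le j\le k$,
$$\eta^{k-1}\ell_j\to b_j:=\frac{\beta}{\beta-1}\prod_{1\le i\le k,\ i\ne j}\frac1{i-j}.$$
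Since $\sum_{j=0}^k\ell_j=1$ and $k\ge2$, we have $\sum_{j=1}^kb_j=0$. The vectors $k^{-1/2}(1,\dots,1)$ and $b/|b|$ are thus orthonormal in $\mathbb C^k$.

Because $k\le N-1$, there is an isometry from $\mathbb C^k$ into $\mathcal V\cap v^\perp$ that sends these vectors to $y_\infty$ and $w$. Let $f_1,\dots,f_k$ be the images of the canonical basis. Then
$$y_\infty=k^{-1/2}\sum_jf_j,\qquad w=|b|^{-1}\sum_jb_jf_j.$$

Define $M$ to have eigenvalue $\lambda_0$ on $v$, eigenvalue $\lambda_j$ on $f_j$ for $j\ge2$, and eigenvalue $1$ on the orthogonal complement of these vectors in $\mathcal V$. Its eigenspaces do not depend on $\eta$, and $\operatorname{cond}(M)<\beta$. Condition (a) of Lemma 5.2 holds, and
$$D=G+2\alpha m(S\,\cdot\,,v)v.$$

*Condition (b).* The polynomial $(1-\lambda/\lambda_0)(1-\lambda)^{k-1}$ shows that we may take $\epsilon=(k\eta)^{k-1}$. For small $\eta$ we have $2\epsilon<\gamma$, so $\mathcal N(q)=0$ forces $q=0$.

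Let $q$ be a stationary state, and put $y=QSq$ and $e=F(y)$. Then $(\mathrm{Id}+U)(q-q_\infty)=2e$, whence
$$y=y_\infty+Ke,\qquad\|e\|\le\epsilon\,(1+\|K\|\,\|e\|).$$
Thus $y\to y_\infty$ as $\eta\to0$, uniformly over all stationary states. In particular, $y_1,\dots,y_k$ are non-zero for small $\eta$, and
$$Y:=\sum_{j=1}^k\frac{\ell_jy_j}{\|y_j\|^2}\qquad\text{satisfies}\qquad\hat w:=\frac{Y}{\|Y\|}\to w.$$

Suppose that $t:=(y,v)\ne0$. By (5), $e=Z/\|Z\|^2$ with $Z=v/(m\bar t)+Y$. Since $y_\infty\perp v$, we have $t=(Ke,v)$. Multiply this equation by $m^2\bar t\,\|Z\|^2$ and put $s=|mt|\,\|Y\|>0$. This gives
$$1+s^2=m(Kv,v)+m^2\bar t\,\|Y\|\,(K\hat w,v),$$
and therefore
$$\frac{|1+s^2-m(Kv,v)|}{s}=|m|\,|(K\hat w,v)|.$$
The right-hand side tends to $|m_0|\,|(Kw,v)|=0$. The left-hand side is bounded away from $0$, uniformly in $s>0$ and in small $\eta$, because $m_0(Kv,v)$ is not real. This is a contradiction for small $\eta$.

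Hence $t=0$. Then $y$ has exactly $k$ non-zero components, so $e=0$ and $q=q_\infty$.

*Condition (c).* Lemma 5.1 gives spectral radius larger than $1$. If $Dx=x$, then $(\mathrm{Id}+U)x=2m(Sx,v)v$, so
$$(Sx,v)=m(Kv,v)(Sx,v).$$
Since $m(Kv,v)$ is not real, $(Sx,v)=0$ and $x=0$. Finally,
$$\det D=\det G\,\big(1+2\alpha m(SG^{-1}v,v)\big)$$
vanishes for at most one value of $m$. As $|m|$ is strictly decreasing in $\eta$ for small $\eta$, we can avoid this value. Lemma 5.2 concludes the proof. ∎

In this construction $\epsilon$ can be made arbitrarily small. By Proposition 4.1, the orbits then stay bounded and reach an arbitrarily low plateau. Condition (B) applies already to short PCG runs: for $\alpha=1/2$ and $k=5$, it holds as soon as $\beta\ge1.82$.

The assumption on $G$ says that $(1-\alpha)/\alpha$ is not an eigenvalue of $U$. Since $\|U\|\le1$, it is automatic for $\alpha<1/2$, and it excludes only finitely many other values on each mesh.

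The negative conclusions concern almost every initial guess. We do not prove that a prescribed guess, such as $q^{(0)}=0$, lies outside the exceptional null set. The preconditioners of Theorem 7.2 are also constructed for the purpose, and we make no claim about the particular computation reported in [1].

We can now state the threshold. Let $k_*(\beta)$ be the least positive integer such that, for every $k\ge k_*(\beta)$, every HPD preconditioner with $\operatorname{cond}(PL)\le\beta$ and every source, all orbits of (3) converge.

**Theorem 7.3.** *Fix $\alpha\in(0,1)$ and assume (9).*

1. *If $1<\beta<2$, then*
$$k_*(\beta)\le\left\lceil\frac{\log\big(8/((1-\alpha)\gamma^2)\big)}{\log\big(1/(\beta-1)\big)}\right\rceil .$$
*This is bounded independently of the mesh for uniformly inf-sup stable discretizations.*
2. *If $\beta>2$, then $k_*(\beta)=N$ on every mesh for which $N$ is large enough and $G$ is invertible.*
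3. *If $\beta=2$, $T=T_+$ and $\alpha>1/5$, then $k_*(2)\in\{N-1,N\}$ on every mesh for which $N$ is large enough and $G$ is invertible.*

**Proof.** Assertion 1 follows from (4) and Proposition 4.1.

For $k\ge N$ we have $F=0$, so (1) gives $k_*\le N$ in all cases. When $N>N_{1/2}$, Lemma 7.1 provides $x\in\mathcal V$ with $(Sx,x)\ne0$. The source $g=(\mathrm{Id}+U)x$ then has $y_\infty\ne0$.

If $\beta>2$, the integer $k=N-1$ satisfies (A) for large $N$. Theorem 7.2 gives $k_*\ge N$.

If $\beta=2$ and $k$ is odd, condition (B) reads $(1-\alpha)^2+9\alpha^2>1$, which is equivalent to $\alpha>1/5$. Apply Theorem 7.2 with the largest odd $k<N$ to obtain $k_*\ge N-1$. ∎
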